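# On removing the dimension from the stability bound of the basis pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a signal in $\mathbb R^N$ is built from $k$ atoms of an incoherent dictionary, and that each of its entries is perturbed by at most $\varepsilon$. Donoho and Elad bounded the $\ell^1$ error of the basis pursuit (BP) by a multiple of $\sqrt N\,k\varepsilon$. We ask how far this can be reduced by choosing the orthonormal coordinates in which the noise acts.

Let $D$ be any unit-norm tight frame with $JN$ atoms and coherence $M$. Assume that $(2k-1)M$ stays below $1$ by a fixed amount, and that $kJ\le N^{1-\eta}$ for a fixed $\eta>0$. We prove that there is an orthogonal matrix $U$ for which the BP with dictionary $UD$ has worst-case error $O(\sqrt J\,k\varepsilon)$. The dimension does not appear, even logarithmically. If also $J\le 1/M$, no rotation and no decoder achieves a smaller order. We treat unions of orthonormal bases as a special case. The rotation is shown to exist but is not computed efficiently.

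*Keywords:* Basis pursuit denoising; Entrywise noise; Tight frames; Union of ortho-bases; Minimax lower bound

## 1. Introduction

### 1.1. General – Sparse representations and entrywise noise

A dictionary is a real $N\times L$ matrix $D$, with $L\ge N$, whose columns $d_j$ (the atoms) have unit length. We write
$$G=D^TD,\qquad M=\max_{i\ne j}|G_{ij}|,\qquad J=L/N,\qquad \rho=\|D\|^2,$$
where $\|\cdot\|$ is the spectral norm. Always $\rho\ge J$. Equality holds for tight frames, and in particular for unions of $J$ orthonormal bases.

We observe $Y=D\alpha_0+Z$, where $\alpha_0$ is sparse and $Z$ is arbitrary subject to $\|Z\|_\infty\le\varepsilon$. Scalar quantization produces errors of this type. The BP returns a solution $\hat\alpha$ of
$$(P_1(\delta))\qquad \min_\alpha\|\alpha\|_1\quad\text{subject to}\quad\|Y-D\alpha\|_\infty\le\delta .$$
Throughout, $\delta\ge\varepsilon$. If $S$ is the support of $\alpha_0$, then feasibility of $\alpha_0$ and optimality of $\hat\alpha$ show that $X=\hat\alpha-\alpha_0$ satisfies
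$$\|X_{S^c}\|_1\le\|X_S\|_1,\qquad \|DX\|_\infty\le\varepsilon+\delta. \tag{1}$$

### 1.2. Known results on stability

We say that $S$ has *margin* $\gamma>0$ if
$$\|(GX)_S\|_1\ge\gamma\|X\|_1\quad\text{whenever}\quad\|X_{S^c}\|_1\le\|X_S\|_1. \tag{2}$$
Summing $|(GX)_j|\ge(1+M)|X_j|-M\|X\|_1$ over $j\in S$ shows that every set of at most $k$ indices has margin $\gamma$ when
$$(2k-1)M\le1-2\gamma. \tag{3}$$
Since $\|GX\|_\infty\le\sqrt N\|DX\|_\infty$, we recover the following result.

**Theorem 1** (Donoho and Elad [1, Theorem 3]). *If $\|\alpha_0\|_0\le k$ and (3) holds, then $\|\hat\alpha-\alpha_0\|_1\le\gamma^{-1}\sqrt N\,k(\varepsilon+\delta)$.*

Results for Euclidean noise [2,3], applied with $\|Z\|_2\le\sqrt N\varepsilon$, improve the order to $\sqrt{Nk}\,(\varepsilon+\delta)$. The dimension is still present.

### 1.3. The choice of coordinates

Replacing $D$ by $UD$, with $U$ orthogonal, leaves the Gram matrix and the whole noiseless problem unchanged. We call $U$ a rotation. Entrywise noise is sensitive to this change: the data $UD\alpha_0+Z$ describe a system that applies an orthonormal transform *before* quantizing.

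If $D$ is a single orthonormal basis, the choice $U=D^T$ gives an error of order $k\varepsilon$. With two incoherent bases there is an apparent conflict. Making one of them the standard basis makes the atoms of the other flat, and a flat atom with coefficient $\sqrt N\varepsilon$ can be erased by the noise. A random rotation makes all atoms nearly flat.

We show that a single rotation can nevertheless serve all atoms and all their sufficiently sparse combinations. For tight frames in the range stated in the abstract, the exact order of the price is $\sqrt J$.

### 1.4. Structure of the paper

Section 2 proves the upper bound for general dictionaries, and Section 3 proves the lower bound. Section 4 treats unions of ortho-bases. Section 5 compares the results with earlier work, and Section 6 concludes.

## 2. A dimension-free stability result

**Theorem 2.** *For $\eta,\gamma\in(0,1)$ there is a constant $C=C(\eta,\gamma)$ with the following property. Let $D$ be a dictionary and $K$ a positive integer such that*
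$$KM^2\le1,\qquad K\rho\le N^{1-\eta}. \tag{4}$$
*Then there is an orthogonal $U$ such that, for all $X\in\mathbb R^L$ and all $S$ with $|S|=k\le K$,*
$$\|(GX)_S\|_1\ge\gamma\|X\|_1\quad\Longrightarrow\quad\|X\|_1\le C\sqrt\rho\,k\,\|UDX\|_\infty. \tag{5}$$
*Consequently, if the support of $\alpha_0$ has size $k\le K$ and margin $\gamma$, every BP solution for the dictionary $UD$ satisfies*
$$\|\hat\alpha-\alpha_0\|_1\le C\sqrt\rho\,k(\varepsilon+\delta). \tag{6}$$
*For $N\ge N_0(\eta,\gamma)$ one may take $C=C_\eta\gamma^{-2}$.*

Some comments precede the proof. The same $U$ serves all the supports in question, all coefficients and all noise vectors, and the decoder is the unmodified BP.

Condition (4) is mild in the setting of Theorem 1. Take $K=k$. The first inequality follows from (3). For $J\ge2$, the Welch bound $M^2\ge1/(2N)$ and (3) give $k\le(1+\sqrt{2N})/2$. Hence the second inequality is automatic for tight frames with $2\le J\le N^{1/2-\eta}$.

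The proof first builds a contraction whose rows are signed sums of atoms, and then completes it to an orthogonal matrix.

### 2.1. Tools

We write $x^*_s$ for the $s$th largest absolute entry of $x$, so that $(x+x')^*_s\le x^*_s+\|x'\|_\infty$. Constants $c_\eta,C_\eta$ depend only on $\eta$ and may change between lines. Note that (4) gives $L\le\rho N\le N^2$.

Besides standard scalar and Gaussian concentration bounds, we use three facts.

*Matrix Chernoff bound* [4, Theorem 1.1]. Let $A_i$ be independent positive semidefinite $N\times N$ matrices with $\|A_i\|\le R$ and $\|\sum\mathbb EA_i\|\le\mu$. For $u\ge\mu$,
$$\Pr\Big(\Big\|\sum A_i\Big\|\ge u\Big)\le N(e\mu/u)^{u/R}. \tag{7}$$

*The Marcus–Spielman–Srivastava theorem* [5, Theorem 1.4]. Let $v_i$ be independent, finitely supported random vectors with $\sum\mathbb Ev_iv_i^T\preceq aI$ and $\mathbb E\|v_i\|_2^2\le R$. Some outcome satisfies
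$$\Big\|\sum v_iv_i^T\Big\|\le(\sqrt a+\sqrt R)^2. \tag{8}$$
The statement in [5] has equality in the covariance condition. Adding short deterministic vectors reduces our version to that one.

*Maurey's sampling* [6]. Let $\mathcal N_m$ be the set of averages of $m$ vectors from $\{\pm e_1,\dots,\pm e_L\}$, with repetitions allowed. Then $|\mathcal N_m|\le N^{3m}$. If $\|X\|_1=1$, an *$m$-sample* of $X$ is the average $X_0\in\mathcal N_m$ of $m$ independent vectors, each equal to $\operatorname{sign}(X_l)e_l$ with probability $|X_l|$. It has mean $X$, and for every linear map $T$,
$$\mathbb E\|T(X-X_0)\|_2^2\le m^{-1}\max_l\|Te_l\|_2^2. \tag{9}$$

### 2.2. A contraction for one scale

**Lemma 1.** *Assume (4) and $N\ge N_0(\eta)$. Let $1\le\kappa\le\log^3N$ and $N/\log^3N\le n\le N$. There is a matrix $V$ with at most $n$ rows and $\|V\|\le1$ such that, for all $1\le s\le K$ and all $X$ with $\|X\|_1=1$,*
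$$(GX)^*_s\ge\frac1{\kappa s}\quad\Longrightarrow\quad(VDX)^*_s\ge\frac{c_\eta}{\kappa^2s}\sqrt{\frac n{\rho N}} .$$

**Proof.** Set
$$h=\lceil10^5\kappa^2/\eta^2\rceil,\quad t=\lceil600h/\eta\rceil,\quad b=\lfloor n/(2t)\rfloor,\quad q=\lceil L/b\rceil,\quad r=\lceil\log N\rceil,$$
$$R=\frac{18\rho N}{\eta b},\qquad\Lambda=N^{1-\eta/4}.$$
The numbers $h,t,r$ and $N/b$ are $N^{o(1)}$. All asymptotic statements in this proof are uniform for fixed $\eta$.

Add dummy indices, representing zero atoms, to reach $bq$ indices in total. Perform $t$ independent *rounds*. In each round, place the indices by a uniformly random bijection into $b$ *buckets* of $q$ slots. Give each slot $r$ independent random signs.

Each bucket thus has $r$ *candidates* $z\in\{0,\pm1\}^L$. The $i$th candidate is supported on the non-dummy indices in the bucket and carries their $i$th signs. The vector $Dz$ is a possible row of $V$, and it measures $\langle Dz,DX\rangle=\langle z,GX\rangle$.

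**Step 1: size of the candidates.** With probability $1-o(1)$,
$$|\langle z,(G-I)e_l\rangle|\le\frac8{\eta\sqrt K}\quad\text{for all candidates }z\text{ and all }l\le L. \tag{10}$$

To see this, let $w=(G-I)e_l$. Then $\|w\|_\infty\le K^{-1/2}$ and $\|w\|_2^2\le\rho$. Put $\lambda=\frac\eta2\sqrt K\log N$. Since $(\cosh x-1)/x^2$ increases with $|x|$,
$$\sum_j(\cosh(\lambda w_j)-1)\le K\rho N^{\eta/2}\le b .$$
A bucket is a uniformly random $q$-subset of the $bq$ indices. Maclaurin's inequality therefore gives $\mathbb Ee^{\lambda\langle z,w\rangle}\le(1+1/q)^q\le e$. Each instance of (10) fails with probability at most $2eN^{-4}$, and there are at most $rN^3$ instances.

It follows from (10) and $q\le2\rho N/b$ that
$$\|Dz\|_2^2=\|z\|_2^2+\langle z,(G-I)z\rangle\le9q/\eta\le R. \tag{11}$$

Given the bijections, the candidates are independent, and
$$\sum_z\mathbb E(Dz)(Dz)^T=rt\,DD^T\preceq rR\,I.$$
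Apply (7) after replacing by zero each term that violates (11). No term is replaced when (10) holds. Hence, with probability $1-o(1)$, we also have
$$\sum_z(Dz)(Dz)^T\preceq8rR\,I. \tag{12}$$

**Step 2: cancellation on a support is rare unless it is visible elsewhere.** Fix $s\le K$, a set $S\subset\{1,\dots,L\}$ of size $s$, and $X_0\in\mathcal N_{hs}$. Put $\tau=1/(4\kappa s)$ and $y=GX_0$, with $y=0$ on dummy indices.

Call a candidate *loud* if $|\langle z,y\rangle|>\tau$. Call $j\in S$ *isolated* in a round if its bucket contains no other member of $S$, and every candidate of that bucket satisfies
$$|\langle z,y\rangle-z_jy_j|\le2\tau .$$

Consider one round. Let $\mathcal E$ be the event that it has at most $\Lambda$ loud candidates and fewer than $s/2$ isolated indices. We claim that
$$\Pr(\mathcal E)\le N^{-\eta s/40}. \tag{13}$$

Call an index $l$ *heavy* if $|y_l|>\tau$. Suppose first that at least $bqN^{-\eta/8}$ indices are heavy. Then at least $bN^{-\eta/8}$ buckets contain one. Given the bijection, the first candidates of these buckets are loud independently. Each is loud with probability at least $1/2$, because one of the two signs of a heavy index makes it so. Since $\Lambda\le bN^{-\eta/8}/4$, Chernoff's bound gives $\Pr(\mathcal E)\le\exp(-bN^{-\eta/8}/16)$. This implies (13), as $s\le N^{1-\eta}$.

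Suppose now that fewer indices are heavy. Fix the signs of the slots, let $\pi$ be the bijection, and write $S=\{j_1,\dots,j_s\}$. Independently of $\pi$, draw $j_1',\dots,j_s'$ uniformly without replacement from the indices outside $S$. Exchange the slots of $j_i$ and $j_i'$ for every $i$. The resulting bijection $\pi'$ is again uniform. It is therefore enough to bound, for each fixed $\pi$, the probability that $\mathcal E$ holds for $\pi'$.

The exchanges affect at most $2s$ buckets. If more than $\Lambda+2s$ buckets of $\pi$ have a loud candidate, this probability is zero. Otherwise, call draw $i$ *bad* if $j_i'$ is heavy, or if its bucket under $\pi$ has a loud candidate, meets $S$, or contains an earlier draw. Given the earlier draws, this has probability at most
$$\frac{bqN^{-\eta/8}+q(\Lambda+4s)}{bq-2s}\le N^{-\eta/9}.$$

Suppose draw $i$ is not bad and no later draw falls in its bucket. That bucket changes only by the replacement of $j_i'$ with $j_i$. Its signed sums under $\pi$ have magnitude at most $\tau$, and removing $j_i'$ changes them by at most $\tau$. So $j_i$ is isolated under $\pi'$.

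Draws that are not bad lie in distinct buckets, and any later draw in such a bucket is bad. The number of non-isolated indices is therefore at most twice the number of bad draws. Thus $\mathcal E$ requires more than $s/4$ bad draws, which has probability at most $2^sN^{-\eta s/36}$. This proves (13).

By independence, $\mathcal E$ occurs in at least half of the rounds with probability at most
$$2^tN^{-\eta st/80}\le N^{-\eta st/100}\le N^{-6hs}.$$
For each $s$ there are at most $N^{2s+3hs}\le N^{5hs}$ pairs $(S,X_0)$. Hence, with probability $1-o(1)$, the following holds simultaneously for all $s$, $S$ and $X_0$:

> **(A)** Either more than $\Lambda$ candidates are loud, or there are at least $ts/4$ pairs $(a,j)$ with $j\in S$ isolated in round $a$.

Fix bijections and signs for which (10)–(12) and (A) hold.

**Step 3: choosing the rows.** Apply (8) to the vectors $Dz$, where $z$ is chosen uniformly among the candidates of each bucket. By (11) and (12), we can select one candidate per bucket so that
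$$\sum_{z\ \rm selected}(Dz)(Dz)^T\preceq(\sqrt8+1)^2R\,I\preceq15R\,I .$$

We have no control over which candidates are selected, and the selection might avoid the loud ones. We therefore add a second list of *test candidates*, including each candidate independently with probability $N^{-\eta/8}$. With probability $1-o(1)$, this list has three properties.

* It has at most $n/2$ members, by Markov's inequality.
* Its sum of matrices $(Dz)(Dz)^T$ has norm at most $20R/\eta$. This is (7), with $\mu=8rRN^{-\eta/8}\le RN^{-\eta/10}$.
* Whenever a pair $(s,X_0)$ has more than $\Lambda$ loud candidates, the list contains at least $\frac12N^{1-3\eta/8}$ of them. Each pair fails with probability at most $\exp(-N^{1-3\eta/8}/8)$, and there are at most $\exp(N^{1-\eta+o(1)})$ pairs.

Fix such a list. Let $V$ have the rows $(Dz)^T/\sqrt{35R/\eta}$, for $z$ in the two lists. It has at most $tb+n/2\le n$ rows, and $\|V\|\le1$.

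**Step 4: an arbitrary $X$.** Let $\|X\|_1=1$, and let $S$ consist of $s$ indices with $|(GX)_j|\ge1/(\kappa s)=4\tau$. Let $P$ be the set of pairs $(a,j)$ for which $j$ is the only member of $S$ in its bucket in round $a$. For such a pair, with $z$ the selected candidate of that bucket, define the linear functional
$$\phi_{a,j}(x)=\langle z,Gx\rangle-z_j(Gx)_j .$$

By (10) and $M\le K^{-1/2}$, we have $|\phi_{a,j}(e_l)|\le|z_l|+9/(\eta\sqrt K)$. Distinct pairs in $P$ use distinct buckets, and $l$ lies in one bucket per round. Therefore
$$\sum_P\phi_{a,j}(e_l)^2\le2t+\frac{162\,ts}{\eta^2K}\le\frac{164\,t}{\eta^2}.$$

Let $X_0$ be an $hs$-sample of $X$. By (9), the expected number of pairs with $|\phi_{a,j}(X-X_0)|>\tau$ is at most $164t/(\eta^2hs\tau^2)\le ts/24$. Also $\mathbb E\|D(X-X_0)\|_2^2\le1/(hs)$. By Markov's inequality, we can fix $X_0$ with at most $ts/8$ such pairs and with $\|D(X-X_0)\|_2^2\le3/(hs)$. We now apply (A).

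*Suppose more than $\Lambda$ candidates are loud.* By (12), the number of candidates with $|\langle z,G(X-X_0)\rangle|>\tau/2$ is at most
$$8rR\cdot\frac3{hs}\cdot\frac4{\tau^2}\le rRs\le N^{1-\eta+o(1)}.$$
At least $\frac12N^{1-3\eta/8}$ test candidates are loud. So at least $s$ test candidates satisfy $|\langle z,GX\rangle|\ge\tau/2$.

*Suppose instead that at least $ts/4$ pairs are isolated.* These pairs lie in $P$ and satisfy $|\phi_{a,j}(X_0)|\le2\tau$. At least $ts/8\ge s$ of them satisfy $|\phi_{a,j}(X)|\le3\tau$. Their selected candidates give distinct rows with $|\langle z,GX\rangle|\ge4\tau-3\tau=\tau$.

In both cases $(VDX)^*_s\ge\tau/(2\sqrt{35R/\eta})$. Since $R\le C_\eta\kappa^2\rho N/n$, the lemma follows. $\square$

### 2.3. From a contraction to a rotation

Making the rows of $V$ orthonormal adds a term to each measurement, and this term could cancel the large entries just obtained. We arrange that it can do so only if other coordinates are large.

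**Lemma 2.** *Assume (4) and $N\ge N_0(\eta)$. Let $V$ have $N$ columns, at most $N/4$ rows, and $\|V\|\le1$. There is an orthogonal $U$ such that, for all $1\le s\le K$ and all $X$ with $\|X\|_1=1$,*
$$(VDX)^*_s\le C_\eta\Big(\|UDX\|_\infty+\frac{\log N}{\sqrt{sN}}\Big).$$

**Proof.** Pad $V$ with zero rows until it has $n=\lfloor N/4\rfloor$ rows. In suitable orthonormal coordinates $f=(f_1,f_2)\in\mathbb R^n\times\mathbb R^{N-n}$, we have $Vf=Wf_1$ with $\|W\|\le1$. Put $B=(I-WW^T)^{1/2}$. The Halmos dilation [7]
$$\Theta=\begin{pmatrix}W&B\\(I-W^TW)^{1/2}&-W^T\end{pmatrix}$$
is orthogonal.

Let $Q$ be a uniformly random orthogonal matrix of order $N-n$. Write $Qf_2=(g,g')\in\mathbb R^n\times\mathbb R^{N-2n}$, and define $Uf=(\Theta(f_1,g),\,g')$. For $f=DX$, set $F(X)=Bg$ and $F'(X)=g'$. Both maps are linear. The vector $UDX$ contains $VDX+F(X)$ and $F'(X)$ as blocks.

Fix $X_0\in\mathcal N_s$. The corresponding $(g,g')$ is distributed as a scalar multiple of a standard Gaussian vector $(\xi,\xi')$.

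The root mean square of the $s$ largest absolute entries of $B\xi$ is an $s^{-1/2}$-Lipschitz function of $\xi$, with mean at most $\sqrt{2\log N}$. By Gaussian concentration, $(B\xi)^*_s\le5\sqrt{\log N}$ except with probability $N^{-5s}$.

Each entry of $\xi'$ exceeds $\frac12\sqrt{\eta\log N}$ in magnitude with probability at least $N^{-\eta/4}$. The probability that none does is at most $\exp(-N^{1-\eta/4}/2)\le N^{-5s}$. A union bound gives, with probability $1-o(1)$,
$$F(X_0)^*_s\le10\eta^{-1/2}\|F'(X_0)\|_\infty\quad\text{for all }s\le K\text{ and }X_0\in\mathcal N_s. \tag{14}$$

Every entry of $F(e_l)$ or $F'(e_l)$ has the form $\langle u,Qv\rangle$ with fixed $\|u\|_2,\|v\|_2\le1$. It exceeds $4\sqrt{(\log N)/N}$ in magnitude with probability at most $2N^{-6}$. Fix $Q$ for which (14) holds and none of these entries, at most $N^3$ in number, is that large.

Now let $X_0$ be an $s$-sample of $X$. By Hoeffding's inequality, each entry of $F(X-X_0)$ and $F'(X-X_0)$ exceeds $\beta=8\log N/\sqrt{sN}$ in magnitude with probability at most $2N^{-2}$. For some $X_0$, none does. Then
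$$\begin{aligned}(VDX)^*_s&\le\|UDX\|_\infty+\beta+F(X_0)^*_s\\&\le(1+10\eta^{-1/2})(\|UDX\|_\infty+\beta).\qquad\square\end{aligned}$$

### 2.4. Proof of Theorem 2

For $N<N_0(\eta,\gamma)$, take $U=I$ and use $\gamma\|X\|_1\le k\sqrt N\|DX\|_\infty$. We may therefore assume that $N$ is large.

For $1\le\ell\le1+\lfloor\log_2K\rfloor$, let $V_\ell$ be given by Lemma 1 with $\kappa=2\ell^2/\gamma$ and $n=N/(8\ell^2)$. Stack the matrices $V_\ell/(2\ell)$ to form $V$. Since $\sum\ell^{-2}<2$, this matrix has at most $N/4$ rows and norm at most $1$. Let $U$ be given by Lemma 2.

Take $X$ and $S$ as in (5), with $\|X\|_1=1$. Put $u_0=\lfloor\log_2k\rfloor$. Then
$$\gamma\le\sum_{i\le k}(GX)^*_i\le\sum_{u=0}^{u_0}2^u(GX)^*_{2^u}.$$
Hence for some $1\le\ell\le u_0+1$, the integer $s=2^{u_0+1-\ell}$ satisfies $s(GX)^*_s\ge\gamma/(2\ell^2)$. The two lemmas give
$$\frac{c_\eta\gamma^2}{\ell^6s\sqrt\rho}\le\|UDX\|_\infty+\frac{\log N}{\sqrt{sN}}.$$

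By (4), the last term is at most $N^{-\eta/2}\log N/(s\sqrt\rho)$. Since $\ell\le1+\log_2N$, this is at most half of the left side for large $N$. Finally, $\ell^6s\le\ell^62^{1-\ell}k$, which is at most an absolute constant times $k$.

This proves (5) with $C=C_\eta\gamma^{-2}$. The bound (6) follows from (2) and from (1) applied to $UD$. $\square$

## 3. A matching lower bound

By scaling we take $\varepsilon=\delta=1$. For a dictionary $A$, let
$$E_k(A)=\inf_\Delta\ \sup_{\|\alpha_0\|_0\le k,\ \|Z\|_\infty\le1}\|\Delta(A\alpha_0+Z)-\alpha_0\|_1,$$
where $\Delta$ ranges over all maps from $\mathbb R^N$ to $\mathbb R^L$. Let $E_k^{BP}(A)\ge E_k(A)$ be the worst error of a BP solution.

If $X$ is $k$-sparse and $\|AX\|_\infty\le a$, then both $X/a$ and $-X/a$ are consistent with the data $Y=0$. Therefore
$$E_k(A)\ge\|X\|_1/a. \tag{15}$$

**Theorem 3.** *If $k\rho\le N^{1-\eta}$, then every orthogonal $U$ satisfies*
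$$E_k(UD)\ge c_\eta\,k\min\{\sqrt J,\ M^{-1/2}\}.$$

The reason is that one coordinate cannot be large on many incoherent atoms. Many atoms must therefore be small in every coordinate.

**Proof.** Put $A=UD$ and $\theta=\sqrt{M+2/J}$. By (15), it suffices to find $X$ with exactly $k$ nonzero entries, each $\pm1$, and $\|AX\|_\infty\le C_\eta\theta$. For bounded $N$ any such $X$ works, because $\|AX\|_2\le\sqrt N$ and $\theta\ge N^{-1/2}$. Assume that $N$ is large.

Suppose a row of $A$ has $m\ge1$ entries larger than $\theta$ in magnitude. The corresponding columns form a matrix with squared norm at most $1+(m-1)M$. Hence $m\theta^2<1+mM$, that is, $m<J/2$. Summing over the rows, at least $L/2$ columns have all their entries bounded by $\theta$.

From these columns form $k$ disjoint groups of a common size at least $L/(4k)$. Choose one column uniformly from each group and give it a random sign, all independently. This defines $X$.

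For $\lambda=\eta(\log N)/\theta$ and each row $i$, the monotonicity of $(\cosh x-1)/x^2$ gives
$$\mathbb Ee^{\lambda(AX)_i}\le\exp\Big(\frac{4k}L\cdot\frac{N^\eta}{\theta^2}\sum_jA_{ij}^2\Big)\le\exp\big(2k\rho N^{\eta-1}\big)\le e^2 .$$
Here we used $\sum_jA_{ij}^2\le\rho$ and $L\theta^2\ge2N$. Thus $\Pr(\|AX\|_\infty>2\theta/\eta)\le2e^2/N<1$. $\square$

We can now identify the best and the worst coordinates, up to constants, for each individual frame.

**Corollary 4.** *Let $D$ be a unit-norm tight frame with $JM\le1$. Let $k\ge1$ satisfy (3) and $kJ\le N^{1-\eta}$. With implied constants depending only on $\eta$ and $\gamma$,*
$$\min_UE_k(UD)\asymp\min_UE_k^{BP}(UD)\asymp k\sqrt J,$$
$$\max_UE_k(UD)\asymp\max_UE_k^{BP}(UD)\asymp\sqrt{Nk},$$
*where the extrema are understood as infima and suprema. A uniformly random $U$ satisfies $E_k(UD)\ge\frac12\sqrt{Nk/\log N}$ with probability at least $1-2/N$.*

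**Proof.** The first line combines Theorems 2 and 3.

For the upper bound in the second line, note that $kM\le1$, so $\|D_S\|^2\le2$ whenever $|S|\le k$. Then (2) gives, for every $U$,
$$\gamma\|X\|_1\le\sqrt{2k}\,\|DX\|_2\le\sqrt{2Nk}\,\|UDX\|_\infty.$$

For the lower bounds, averaging over signs yields a vector $X$ with $k$ entries $\pm1$, all others zero, and $\|DX\|_2\le\sqrt k$. Some rotation makes all entries of $UDX$ equal, so that $\|UDX\|_\infty\le\sqrt{k/N}$. A random rotation gives $\|UDX\|_\infty\le2\sqrt{k\log N/N}$ with probability at least $1-2/N$. Apply (15) in both cases. $\square$

## 4. Special case: unions of ortho-bases

### 4.1. Stability under the sharper sparsity condition

Let $D$ be a union of $J\ge2$ orthonormal bases, so that $\rho=J$. Suppose $S$ has $k_j$ indices in the $j$th basis, with $k_1\le\dots\le k_J$. Define
$$\sigma_j=\frac{Mk_j}{1+Mk_j},\qquad\Gamma(S)=\frac{1+\sigma_1}2-\sum_{j=1}^J\sigma_j .$$
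The requirement $\Gamma(S)>0$ is the condition of Gribonval and Nielsen [8]. Under it, Donoho and Elad [1, Theorem 4] bound the error by
$$\frac{\sqrt N(\varepsilon+\delta)}{\Gamma(S)}\sum_j\frac{k_j}{1+Mk_j}.$$

**Corollary 5.** *For such a dictionary, assume (4) and let $U$ be as in Theorem 2. If the support $S$ of $\alpha_0$ has size $k\le K$ and $\Gamma(S)\ge\gamma$, then the BP with dictionary $UD$ has error at most $C(\eta,\gamma)\sqrt J\,k(\varepsilon+\delta)$.*

**Proof.** We check (2) with $\|X\|_1=1$. Let $S_j$ be the part of $S$ in basis $j$. Let $p_j$ and $q_j$ be the $\ell^1$ masses of $X$ in that basis on and off $S$. Orthogonality within each basis gives
$$\|(GX)_{S_j}\|_1\ge p_j-Mk_j(1-p_j-q_j).$$
Divide by $1+Mk_j\ge1$ and sum over $j$. Since $\sum p_j\ge\frac12$ and $\sum q_j=1-\sum p_j$,
$$\|(GX)_S\|_1\ge\sum p_j-\sum\sigma_j+\sigma_1\sum q_j\ge\Gamma(S).\qquad\square$$

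### 4.2. Two mutually unbiased bases

Let $J=2$ and $M=N^{-1/2}$. With $x=Mk_1$ and $y=Mk_2$,
$$\Gamma(S)=\frac{1-y-2xy}{2(1+x)(1+y)}.$$
If $x+y\le0.9$, then $y+2xy\le0.98$, and so $\Gamma(S)\ge1/250$. For $N\ge11$, condition (4) holds with $K=\lfloor0.9\sqrt N\rfloor$ and $\eta=1/4$. Every such pair of bases therefore has a rotation for which
$$\|\hat\alpha-\alpha_0\|_1\le C\,\|\alpha_0\|_0\,(\varepsilon+\delta)\qquad\text{whenever }\|\alpha_0\|_0\le0.9\sqrt N,$$
with an absolute constant $C$.

For comparison, take the identity–Hadamard pair in its usual coordinates. By (15), every decoder has worst-case error at least $\sqrt N\varepsilon$, already for one atom.

### 4.3. Many bases

The term $M^{-1/2}$ in Theorem 3 is also attained, by a known type of construction [9,10]. Let $2\le q\le p$ be powers of two, and let $\Omega$ be a $q$-subset of the field $\mathbb F_p$. Index the $N=qp$ coordinates by $\Omega\times\mathbb F_p$.

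On each line $\{(x,ax+c):x\in\Omega\}$, place the $q$ rows of a normalized Hadamard matrix. Each slope $a$ gives an orthonormal basis. Lines of different slopes share at most one point, so any $J\ge2$ slopes give coherence $M=1/q$.

Every atom has $\ell^1$ norm $M^{-1/2}$, and hence $\|GX\|_\infty\le M^{-1/2}\|DX\|_\infty$. Under (3), this gives $E_k^{BP}(D)\le2\gamma^{-1}kM^{-1/2}$. This matches Theorem 3 when $q\le J\le p$ and $kJ\le N^{1-\eta}$. In particular, the assumption $JM\le1$ cannot simply be omitted from Corollary 4.

## 5. Relation to existing work

The noise model, the error norm and the sparsity conditions are those of Donoho and Elad [1]. Our verifications of the margin (2) rearrange estimates in [1,8]. The coherence analyses in [2,3] use rotation-invariant descriptions of the noise. They therefore cannot distinguish the two ends of Corollary 4. The upper end, $\sqrt{Nk}$, is elementary and is included for comparison.

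Non-Euclidean fidelity constraints for quantization were studied by Jacques, Hammond and Fadili [11], and by Dirksen, Lecué and Rauhut [12]. After normalizing the columns, the entrywise-noise guarantee of [12] for Gaussian matrices also has order $\sqrt{Nk}\,\varepsilon$. Brugiapaglia and Adcock [13] study an underestimated noise level, which we do not treat.

Sparse matrices, such as those in [9] and the expander matrices in [14], can avoid the factor $\sqrt N$ because their columns have small $\ell^1$ norm. There the designer also chooses the Gram matrix. For the construction of Section 4.3, the resulting factor is $M^{-1/2}$, which equals $N^{1/4}$ at $M=N^{-1/2}$. In Theorem 2 the Gram matrix is prescribed, and for tight frames of bounded redundancy the factor is a constant. We know of no earlier result of this kind, nor of the matching lower bound.

Several ideas in the proof are borrowed. Signed buckets come from CountSketch [15]. The large entries of $GX$ are what the Dantzig selector [16] constrains, and our rotation can be viewed as a sketch of those entries. The exchange in Step 2 is in the spirit of the ghost-sample argument of Vapnik and Chervonenkis. The theorem of [5] supplies the norm bound without a logarithmic loss, and the sampling and dilation devices are from [6,7].

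## 6. Conclusions

For tight frames under the assumptions of Corollary 4, a suitable choice of coordinates replaces the factor $\sqrt N$ in the Donoho–Elad bound by a constant times $\sqrt J$. No choice of coordinates or decoder improves this order.

The rotation must be applied before the noise enters. Our constants are large, and the use of (8) leaves us without an efficient construction. Such a construction, the best dependence on $\gamma$, and the exact order when $kJ=N^{1-o(1)}$ are not settled here.
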